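# A Sharp Condition-Number Threshold for Sampling Constrained Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) selects diverse subsets, and applications often add rules about what may be selected from each part of the data. Efficient samplers are known for some rules, notably matroids, and hardness is known for others. We give a dichotomy for all such rules in terms of the condition number of the kernel.

Fix any collection of hard or soft constraints, to be imposed on any number of disjoint parts, and allow arbitrary positive item scores. We prove that there is a threshold $\kappa^*\in[1,\infty]$ with the following property for kernels of condition number at most a constant $\kappa$. If $\kappa<\kappa^*$, a randomized local search samples approximately and approximates the partition function in polynomial time, given one feasible set and an oracle for the constraints. If $\kappa>\kappa^*$, the partition function is NP-hard to approximate within an exponential factor, and approximate sampling is intractable unless NP = RP. The case $\kappa=\kappa^*$ is left open.

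We also locate the threshold. It is infinite for matroids and for parts of size two, and it equals $1$ for bipartite perfect matchings. For arbitrary constraints on parts of size $b$, it lies between $13.9$ and $34$ when $b=3$, and it is $1+(4+o(1))/\sqrt b$ as $b\to\infty$.

## 1 Introduction

A DPP with kernel $K$ gives a subset $S$ of $m$ items the weight $\det(K_{S,S})$, which is large when the items of $S$ are dissimilar. In practice this weight is multiplied by a quality score for each chosen item [16], and $S$ often has to obey side constraints. Without constraints, sampling reduces to linear algebra. With constraints, its complexity has been settled one family at a time.

Kathuria and Deshpande [15] gave an exact sampler for quotas on a constant number of disjoint parts, and pointed to perfect matchings as an obstacle to going further. Celis et al. [6] treated budget constraints and related quotas on many parts to mixed discriminants. Alimohammadi et al. [1] gave a Markov chain for a constant number of parts. Recently, Chen and Liu [7] obtained a fully polynomial randomized approximation scheme (FPRAS) under any one matroid constraint. On the negative side, products of three DPPs [20] and large powers of one DPP [19] are hard to normalize, even approximately.

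The second half of [15] studies local search for the most likely set, with guarantees that depend on how well conditioned the kernel is. That paper ends by asking for efficient samplers for more constrained DPPs. We answer this question, for kernels of bounded condition number, by joining its two halves. Every collection of constraints has a critical condition number. Below it, a randomized local search samples efficiently. Above it, no algorithm does, unless NP = RP.

Two examples show why one wants to go beyond matroids.

1. A summary may have to contain a question together with its answer, or all $b$ views of an object. Such all-or-nothing rules are not matroid constraints. We show that pairs are tractable at every fixed condition number, while triples have a finite threshold.
2. A selection of photographs may have to show each person once and each lighting condition once. This is a perfect matching constraint, and it is tractable for $K=I$ [14]. We show that it is intractable as soon as the condition number may be $1+\varepsilon$, for any fixed $\varepsilon>0$.

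The threshold is the point at which the covariance matrix of the selected set stops being uniformly bounded. That bounded covariance helps sampling is the theme of spectral independence [3] and stochastic localization [8, 11], and our algorithm is an application of those ideas. The main new step is the converse. From *any one* instance with large covariance, whatever its constraints, we build NP-hard instances whose condition number is only slightly larger.

The closest earlier results are the computational transitions for antiferromagnetic two-spin systems [21, 22, 25] and for Ising models of bounded spectral width [10, 12]. From them we take the plan of building a gadget with two phases and reducing from Max-Cut; mean-field gadgets are used in [12]. In those works the phases come from an explicitly solvable model. Here the starting instance is arbitrary, and the gadgets must be built by changing only the kernel.

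## 2 Setup and basic definitions

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The condition number of a positive definite matrix is $\lambda_{\max}/\lambda_{\min}$. The empty determinant is $1$.

**Definition 2.1 (Constraint language).** A *constraint* on a finite set $\mathcal P$ is a function $w:2^{\mathcal P}\to\mathbb Q_{\ge0}$ that is not identically zero. A *language* $\Gamma$ is a nonempty set of constraints, finite or infinite.

**Definition 2.2 (Constrained DPP).** Fix a language $\Gamma$ and an integer $\beta\ge1$. An *instance* consists of a partition $[m]=\mathcal P_1\uplus\dots\uplus\mathcal P_p$, a copy $w_i$ of a member of $\Gamma$ on each $\mathcal P_i$, scores $\lambda_1,\dots,\lambda_m>0$, and a real symmetric positive definite kernel $K$. Put
$$\nu(S)=\prod_{i=1}^p w_i(S\cap\mathcal P_i)\prod_{j\in S}\lambda_j,\qquad \mu(S)=\nu(S)\det(K_{S,S})^\beta,\qquad Z=\sum_S\mu(S),\qquad \pi=\mu/Z .$$
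A set is *feasible* if $\nu(S)>0$. The condition number of the instance is that of $K$.

Ordinary DPPs have $\beta=1$, and larger $\beta$ moves from sampling towards MAP inference. The Partition-DPPs of [15] use the constraints $w(T)=\mathbf 1[|T|=k]$. Multiplying $K$ by a positive scalar is equivalent to a change of scores.

Algorithms receive rational $K$ and $\lambda$, and an oracle for each $w_i$. The *size* of an instance is $m$ plus a given bound on the bit length of these numbers and of the oracle's answers.

Let $\sigma=\sigma(S)\in\{\pm1\}^m$ have $\sigma_j=1$ exactly when $j\in S$. A *tilt* of $\pi$ is a distribution proportional to $\pi(S)e^{\langle h,\sigma\rangle}$ with $h\in\mathbb R^m$. Tilting is also a change of scores.

**Definition 2.3 (Threshold).** Let $C(\kappa)$ be the supremum of $\|\operatorname{Cov}_\pi(\sigma)\|$ over all instances, of all sizes, with condition number at most $\kappa$. This function is nondecreasing. Put
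$$\kappa^*=\kappa^*(\Gamma,\beta)=\inf\{\kappa\ge1: C(\kappa)=\infty\},\qquad \inf\emptyset=\infty .$$

## 3 Main Results

We first state the dichotomy, then describe its two halves, and finally estimate the threshold. Complete proofs are in the Appendix.

**Theorem 3.1.** Fix $\Gamma$, $\beta$ and a real number $\kappa\ge1$. Consider the instances of condition number at most $\kappa$.

(a) Suppose $\kappa<\kappa^*$. Given an instance, a feasible set and $\varepsilon\in(0,1)$, Algorithm 1 samples within total variation distance $\varepsilon$ of $\pi$. It also yields an FPRAS for $Z$. The running times are
$$(\mathrm{size}/\varepsilon)^{O(\kappa^2/(1-\kappa/\kappa^*)^2)} .$$

(b) Suppose $\kappa>\kappa^*$. There is $c>0$ such that approximating $Z$ within a factor $e^{cm}$ is NP-hard. Unless NP = RP, no polynomial-time algorithm samples within total variation distance $1/2$ of $\pi$. Both statements hold for instances that use a fixed finite set of constraints and scores.

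### 3.1 Sampling below the threshold

For $0<q<1/2$, define a Markov chain $P_q$ as follows. From $S$, obtain $Y$ by toggling each item independently with probability $q$. Then move to $S'$ with probability proportional to $\pi(S')(q/(1-q))^{|S'\triangle Y|}$, which is the posterior distribution given $Y$. This is a discrete analogue of the proximal sampler [17].

**Lemma 3.2.** If every tilt of $\pi$ has $\|\operatorname{Cov}(\sigma)\|\le C$, then $P_q$ has spectral gap at least $q^{2C}$.

The posterior ranges over exponentially many sets. For small $q$, however, long moves are much rarer than the spectral gap, so it suffices to search a neighbourhood of constant radius.

> **Algorithm 1: Randomized local search**
>
> **Input:** an instance, a feasible set $S_0$, an error $\varepsilon$, and an integer $C\ge1$.
>
> 1. Using the size bound, choose $L$ with $(1+1/m)^{-L}\,2^m\max_S\mu(S)\le(\varepsilon/4)\mu(S_0)$.
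> 2. Let $\mu_j(S)=\mu(S)(1+1/m)^{-(L-j)|S\triangle S_0|}$ for $0\le j\le L$.
> 3. Set $q=1/\lceil\max(m^2,8L/\varepsilon)\rceil$, $r=4C+3$ and $S\leftarrow S_0$.
> 4. For $j=1,\dots,L$, repeat $\lceil q^{-2C}\ln(1/q)\rceil$ times:
>    - Obtain $Y$ from $S$ by toggling each item with probability $q$.
>    - Among the sets $S'$ with $|S'\triangle Y|\le r$, pick one with probability proportional to $\mu_j(S')(q/(1-q))^{|S'\triangle Y|}$, and set $S\leftarrow S'$. If all these weights vanish, keep $S$.
> 5. Return $S$.

**Lemma 3.3.** If $C\ge C(\kappa)$, then on instances of condition number at most $\kappa$, Algorithm 1 has error at most $\varepsilon$ and yields an FPRAS for $Z$. Both take time $(\mathrm{size}/\varepsilon)^{O(C)}$.

*Proof (Sketch).* Each stage is a warm start for the next. From a warm start, the truncated chain agrees with $P_q$ for long enough to mix. ∎

### 3.2 Hardness above the threshold

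The following lemma is the technical core of the paper.

**Lemma 3.4 (Amplification).** Let $0<\delta\le1/10$ and $\kappa'=(\kappa+4\delta)/(1-4\delta)$. Suppose that
$$C(\kappa)>4\kappa^2(1+\delta^{-2})/\beta .$$
Then $C(\kappa')=\infty$, and the conclusions of Theorem 3.1(b) hold for condition number at most $\kappa'$.

*Proof (Sketch).* Take an instance with large covariance. Every linear statistic of $S$ is a linear function of $(K_{S,S})^{-1}$, so in a suitable basis the diagonal of this inverse fluctuates strongly. Take two large groups of copies of the instance, and couple the groups in that basis by a random matrix of norm at most $3\delta$. The resulting log-determinant can be computed asymptotically for all subsets at once. The fluctuations force the two groups to behave differently, which gives a gadget with at least two phases. Much weaker couplings between gadgets then encode Max-Cut. ∎

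*Proof of Theorem 3.1.* For (b), choose $\kappa_0<\kappa$ with $C(\kappa_0)=\infty$, and apply Lemma 3.4 to $\kappa_0$ with a small enough $\delta$.

For (a), take $\delta=(1-\kappa/\kappa^*)/10$. Since $(1+4\delta)(1-10\delta)<1-4\delta$, we have $\kappa'<\kappa^*$, so $C(\kappa')<\infty$. Lemma 3.4 then forces
$$C(\kappa)\le 4\kappa^2(1+\delta^{-2})\le 404\,\kappa^2/(1-\kappa/\kappa^*)^2 .$$
Apply Lemma 3.3 with this bound rounded up. ∎

### 3.3 Locating the threshold

Let $C_0=C(1)$. This is the supremum of the covariance norms of tilts of single constraints in $\Gamma$, so it involves no determinants. When $\beta C_0$ is large, it determines $\ln\kappa^*$ up to an absolute constant factor.

**Theorem 3.5.** For every $\Gamma$ and $\beta$,
$$\ln\kappa^*\ge\sqrt{\frac{2}{\beta C_0}},\qquad\text{and}\qquad \ln\kappa^*\le\frac{18}{\sqrt{\beta C_0}}\quad\text{if }\beta C_0\ge441 .$$
In particular, $\kappa^*>1$ if and only if $C_0<\infty$.

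*Proof (Sketch).* The upper bound is Lemma 3.4 with $\kappa=1$. For the lower bound, a well-conditioned DPP is a noisy copy of another DPP. We replace the noise by Gaussian variables, as in [5], and show that their distribution is strongly log-concave. ∎

## 4 Examples

In this section $\beta=1$. It is convenient to use the parameter
$$\theta(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\Big(\frac{\ln\kappa}4\Big),\qquad \theta^*=\theta(\kappa^*),\qquad\theta(\infty)=1 .$$

**Theorem 4.1.**

(a) If $\Gamma$ consists of the indicator functions of the bases of matroids, then $\kappa^*=\infty$.

(b) If $\Gamma$ contains the indicator function of the perfect matchings of every even cycle, then $\kappa^*=1$.

(c) If every constraint in $\Gamma$ has at most $b\ge2$ items, then $\theta^*\ge\tan(\pi/2b)$. Also $\theta^*\ge(1-o(1))/\sqrt b$ as $b\to\infty$.

(d) If $\Gamma$ contains the all-or-nothing constraint on $b\ge3$ items, then $\theta^*\le1/\sqrt{b-1}$.

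| Constraints allowed on each part | Threshold $\kappa^*$ |
|---|---|
| Bases of a matroid | $\infty$ |
| Anything on two items | $\infty$ |
| Anything on three items | between $7+4\sqrt3$ and $17+12\sqrt2$ |
| Anything on $b$ items | $1+(4+o(1))/\sqrt b$ |
| Perfect matchings of a bipartite graph | $1$ |

For matroids, the algorithm of [7] is stronger than ours, since it needs no bound on the condition number. We derive part (a) from an inequality in that paper. The second row includes the determinant-weighted matroid parity problem, in which $S$ must be a union of prescribed pairs.

## Conclusions and Future Work

For constraints on disjoint parts and arbitrary item scores, one local search algorithm samples at every fixed condition number at which efficient sampling is possible. This assumes NP ≠ RP and excludes the critical value.

Two questions stand out. The first is whether $\theta^*=1/\sqrt{b-1}$ exactly for parts of size $b$. The second concerns languages with $\kappa^*=\infty$. Our exponent grows with $\kappa$, and it would be good to know which of these languages remain tractable for all kernels, as matroids do.

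# APPENDIX

## A. Sampling below the threshold

*Proof of Lemma 3.2.* We use the variance conservation argument of [8, 11]. Draw $\sigma$ from $\pi$, and observe $y_t=t\sigma+B_t$, where $B_t$ is an independent standard Brownian motion. The posterior at time $t$ is the tilt of $\pi$ by $y_t$; a subscript $t$ refers to it.

For any $f$, the filtering equation reads $d\,\mathbb E_tf=\langle\operatorname{Cov}_t(f,\sigma),d\tilde B_t\rangle$, with $\tilde B$ a Brownian motion. By Cauchy–Schwarz, $|\operatorname{Cov}_t(f,\sigma)|^2\le C\operatorname{Var}_tf$. Hence
$$\frac{d}{dt}\mathbb E\operatorname{Var}_tf\ge-C\,\mathbb E\operatorname{Var}_tf,\qquad\text{so}\qquad \mathbb E\operatorname{Var}_Tf\ge e^{-CT}\operatorname{Var}f .$$

Choose $T$ with $\Pr[N(0,1)>\sqrt T]=q$. Then $q\le e^{-T/2}$, and the signs of $y_T$ encode a set with the same joint law with $S$ as $Y$. Conditioning on less information leaves more variance, so
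$$\mathbb E\operatorname{Var}(f\mid Y)\ge q^{2C}\operatorname{Var}f .$$
The left side is the Dirichlet form of $P_q$, which is reversible and positive semidefinite. ∎

*Proof of Lemma 3.3.* The number $L$ can be taken polynomial in the size and in $\ln(1/\varepsilon)$. Let $Z_j=\sum_S\mu_j(S)$ and $\pi_j=\mu_j/Z_j$. Each $\pi_j$ is a tilt of $\pi=\pi_L$, and $\pi_0(S_0)\ge1-\varepsilon/4$. Since $\mu_{j-1}\le\mu_j\le e\mu_{j-1}$, we have $\pi_{j-1}\le e\pi_j$.

Suppose stage $j$ starts exactly from $\pi_{j-1}$ and runs the untruncated chain $P_q$ for $\pi_j$. The initial $\chi^2$-divergence is at most $e-1$. By Lemma 3.2, the stage ends within total variation distance $q$ of $\pi_j$.

At every step, the law of the state is at most $e\pi_j$. In stationarity, $|S'\triangle Y|$ is binomial with parameters $m$ and $q$. So a given step has $|S'\triangle Y|>r$ with probability at most
$$e(mq)^{r+1}\le e\,q^{2C+2}.$$
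The truncated and untruncated chains can be coupled to agree until this happens. Over the whole stage, it happens with probability at most $2e\,q^2\ln(1/q)\le2q$. Adding the errors of all stages gives at most $\varepsilon/4+3qL\le5\varepsilon/8$. The remaining slack covers the simulation of the random choices by fair bits.

Each step examines at most $(m+1)^r$ sets, which gives the running time.

For counting, $\mu(S_0)/Z_0\in[1-\varepsilon/4,1]$. Moreover, $Z_{j-1}/Z_j$ is the mean under $\pi_j$ of $(1+1/m)^{-|S\triangle S_0|}$, which lies in $[1/e,1]$. Polynomially many approximate samples estimate all $L$ ratios within relative error $\varepsilon/(8L)$, with probability at least $3/4$. Their product gives the FPRAS. ∎

## B. Hardness above the threshold

This section proves Lemma 3.4. For a positive definite $H$, let $H^{[S]}$ denote $(H_{S,S})^{-1}$ padded with zeros to the size of $H$. Then $0\preceq H^{[S]}\preceq I/\lambda_{\min}(H)$. Whenever $H+X$ is also positive definite,
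$$\det(H+X)_{S,S}=\det H_{S,S}\cdot\det(I+H^{[S]}X),\qquad (H+X)^{[S]}=(I+H^{[S]}X)^{-1}H^{[S]}. \tag{1}$$

### Step 1: a basis in which the inverse fluctuates

By hypothesis, there are an instance on $n$ items with $I\preceq K\preceq\kappa I$ and a unit vector $z$ such that
$$\operatorname{Var}_\pi\Big(\sum_{j\in S}z_j\Big)>\kappa^2(1+\delta^{-2})/\beta .$$
Call it the *base instance*, and let $\mathcal S$ be its family of feasible sets. In this section $K,\nu,\pi,Z$ refer to the base instance. Constants in $O(\cdot)$ may depend on it and on $\beta,\delta$.

Let $M=\frac12(\operatorname{diag}(z)K+K\operatorname{diag}(z))$. Since $(KK^{[S]})_{jj}=\mathbf 1[j\in S]$, we have
$$\operatorname{tr}(MK^{[S]})=\sum_{j\in S}z_j,\qquad \|M\|_F\le\kappa .$$
Let $f_1,\dots,f_n$ be an orthonormal eigenbasis of $M$, and put $g(S)=(f_i^TK^{[S]}f_i)_{i\le n}$. The trace above is the inner product of $g(S)$ with the vector of eigenvalues of $M$. Therefore
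$$\Lambda:=\|\operatorname{Cov}_\pi(g)\|>(1+\delta^{-2})/\beta . \tag{2}$$

### Step 2: a variational problem with an asymmetric maximizer

For $d\in\mathbb R^n$ let $F(d)=\sum_id_if_if_i^T$. Put
$$d^\circ=\delta^2\,\mathbb E_\pi g\in[0,\delta^2]^n,\qquad K(d)=K+F(d^\circ-d),\qquad \ell_S(d)=\ln\det K(d)_{S,S}.$$
On a neighbourhood of the box $\mathcal B=[0,2\delta^2]^n$ we have $K(d)\succeq I/2$. By (1), the vector $g_S=-\nabla\ell_S$ and the matrix $h_S=-\nabla^2\ell_S$ have entries
$$g_S(d)_i=f_i^TK(d)^{[S]}f_i\in[0,2],\qquad h_S(d)_{ij}=(f_i^TK(d)^{[S]}f_j)^2 .$$
The matrix $h_S(d)$ is positive semidefinite by the Schur product theorem, and its row sums are at most $\|K(d)^{[S]}\|^2$. So $h_S(d)\preceq4I$ and $h_S(d^\circ)\preceq I$. Note that $g_S(d^\circ)=g(S)$.

For a distribution $\rho$ on $\mathcal S$, write $\ell_\rho,g_\rho,h_\rho$ for the averages over $S\sim\rho$. Given a pair $(\rho,\rho')$, consider the equations
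$$d=\delta^2g_{\rho'}(d'),\qquad d'=\delta^2g_\rho(d). \tag{3}$$
The right sides map $\mathcal B^2$ into itself with Lipschitz constant at most $4\delta^2<1$. So there is a unique solution $(d,d')\in\mathcal B^2$. By the implicit function theorem it depends smoothly on $(\rho,\rho')$. Using this solution, define
$$\Psi(\rho,\rho')=\ell_\rho(d)+\ell_{\rho'}(d')+\delta^{-2}\langle d,d'\rangle,$$
$$\Phi(\rho,\rho')=\mathcal H(\rho)+\mathcal H(\rho')+\beta\Psi(\rho,\rho'),\qquad\text{where }\ \mathcal H(\rho)=\sum_S\rho(S)\ln\frac{\nu(S)}{\rho(S)} .$$
The function $\Phi$ is continuous on a compact set. Let $\Phi^*$ be its maximum.

**Claim B.1.** Every maximizer of $\Phi$ has $d\ne d'$.

*Proof.* Since $K(d^\circ)=K$,
$$\mathcal H(\rho)+\beta\ell_\rho(d^\circ)=\ln Z-\mathrm{KL}(\rho\,\|\,\pi). \tag{4}$$
Put $\Phi_0=2\ln Z+\beta\delta^{-2}|d^\circ|^2$.

Suppose first that $(\rho,\rho')$ has $d=d'$. By (3), $d$ is a stationary point of
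$$x\mapsto\ell_\rho(x)+\ell_{\rho'}(x)+\delta^{-2}|x|^2 .$$
This function is convex on $\mathcal B$, because $2\delta^{-2}>8$. So its value at $d$, which is $\Psi(\rho,\rho')$, is at most its value at $d^\circ$. With (4), this gives $\Phi(\rho,\rho')\le\Phi_0$.

It remains to show that $\Phi^*>\Phi_0$. Let $v$ be a unit top eigenvector of $\operatorname{Cov}_\pi(g)$, and let $\phi(S)=\langle v,g(S)-\mathbb E_\pi g\rangle$. For small $t$, take $\rho=(1+t\phi)\pi$ and $\rho'=(1-t\phi)\pi$. The two divergences from $\pi$ add up to $t^2\Lambda+O(t^3)$, and
$$g_\rho(d^\circ)=\delta^{-2}d^\circ+t\Lambda v,\qquad g_{\rho'}(d^\circ)=\delta^{-2}d^\circ-t\Lambda v .$$
At $t=0$ the solution of (3) is $(d^\circ,d^\circ)$. Write $h=h_\pi(d^\circ)$. Linearizing (3) gives
$$d=d^\circ-tx+O(t^2),\qquad d'=d^\circ+tx+O(t^2),\qquad x=\Lambda(\delta^{-2}I+h)^{-1}v .$$
Now expand $\Psi$ around $(d^\circ,d^\circ)$. The terms $\pm\delta^{-2}\langle d^\circ,d+d'-2d^\circ\rangle$ cancel, leaving
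$$\Psi-\ell_\rho(d^\circ)-\ell_{\rho'}(d^\circ)-\delta^{-2}|d^\circ|^2=t^2\big(2\Lambda\langle v,x\rangle-x^Thx-\delta^{-2}|x|^2\big)+O(t^3).$$
The bracket equals $\Lambda^2v^T(\delta^{-2}I+h)^{-1}v$, which is at least $\Lambda^2/(1+\delta^{-2})$. Hence
$$\Phi(\rho,\rho')-\Phi_0\ge t^2\Lambda\Big(\frac{\beta\Lambda}{1+\delta^{-2}}-1\Big)+O(t^3).$$
By (2), this is positive for small $t>0$. ∎

Exchanging $\rho$ and $\rho'$ preserves $\Phi$ and exchanges $d$ and $d'$. So there is an index $i_0$ for which the continuous function
$$y(\rho,\rho')=\delta^{-2}d'_{i_0}\in[0,2]$$
is not constant on the set of maximizers. Write its minimum and maximum on that set as $\bar y-\Delta$ and $\bar y+\Delta$, where $\Delta>0$.

### Step 3: a kernel that realizes the variational problem

A *gadget* consists of $N$ left copies and $N$ right copies of the base instance. A feasible subset $\mathbf S$ of a gadget is a list of $2N$ members of $\mathcal S$. Its *type* is the pair $(\rho,\rho')$ of empirical distributions on the two sides.

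Let $f_{ai}$ be the vector $f_i$ placed in left copy $a$, and let $f'_{bi}$ be $f_i$ placed in right copy $b$. Let $P$ be the matrix whose $N$ columns are $f_{1i_0},\dots,f_{Ni_0}$.

**Claim B.2.** For all large $N$ there is a symmetric $\hat K$ with $\|\hat K-I_{2N}\otimes K\|\le3\delta+\delta^2$ such that, uniformly over feasible $\mathbf S$ with type $(\rho,\rho')$,
$$\tfrac1N\ln\det\hat K_{\mathbf S,\mathbf S}=\Psi(\rho,\rho')+O(N^{-1/4}),\qquad \tfrac1N\operatorname{tr}(P^T\hat K^{[\mathbf S]}P)=y(\rho,\rho')+O(N^{-1/4}).$$

*Proof.* We use the method of characteristics from random matrix theory; see [23].

*The random coupling.* Let $U_{abi}=f_{ai}f'^{\,T}_{bi}+f'_{bi}f_{ai}^T$. These matrices are orthogonal in the Frobenius inner product, and each has squared norm $2$. With independent standard Brownian motions $\xi_{abi}$, put
$$B_t=\frac{\delta}{\sqrt N}\sum_{a,b,i}\xi_{abi}(t)\,U_{abi}.$$
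The norm $\|B_1\|$ is $\delta/\sqrt N$ times the largest norm among $n$ standard Gaussian $N\times N$ matrices. Each of those norms exceeds $2\sqrt N+s$ with probability $e^{-\Omega(s^2)}$ [24]. Thus $\mathbb E\|B_1\|\le(2+o(1))\delta$.

Let $\tau$ be the first time that $\|B_t\|=3\delta$. Since $\|B_t\|$ is a submartingale, Doob's inequality gives $\Pr[\tau>1]\ge1/3-o(1)$. All processes below are stopped at $\min(\tau,1)$.

*The flow.* Fix $\mathbf S$, and let $(d,d')$ solve (3) for its type. Let $\mathbf F(x,x')$ be block diagonal, with $F(x)$ on each left copy and $F(x')$ on each right copy. Define
$$H_t=I_{2N}\otimes K(0)-(1-t)\mathbf F(d,d')+B_t,\qquad R_t=H_t^{[\mathbf S]},$$
$$\gamma_i(t)=\frac1N\sum_af_{ai}^TR_tf_{ai},\qquad \gamma'_i(t)=\frac1N\sum_bf'^{\,T}_{bi}R_tf'_{bi}.$$
We have $\|H_t-I_{2N}\otimes K\|\le2\delta^2+3\delta<1/2$, so $\|R_t\|\le2$.

The matrix $\hat K=H_1$ does not depend on $\mathbf S$. The matrix $H_0$ is block diagonal with blocks $K(d)$ and $K(d')$. So by (3),
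$$\tfrac1N\ln\det(H_0)_{\mathbf S,\mathbf S}=\ell_\rho(d)+\ell_{\rho'}(d'),\qquad \delta^2\gamma(0)=d',\qquad\delta^2\gamma'(0)=d. \tag{5}$$

Multiplying out gives
$$\frac{\delta^2}N\sum_{a,b,i}U_{abi}R_tU_{abi}=\mathbf F(\delta^2\gamma',\delta^2\gamma)+X_t,\qquad X_t=\frac{\delta^2}{N}\sum_{a,b,i}(f_{ai}^TR_tf'_{bi})\,U_{abi}.$$
The last sum is the orthogonal projection of $R_t$ onto the span of the $U_{abi}$. Hence $\|X_t\|_F\le\delta^2\|R_t\|_F/N=O(N^{-1/2})$. By (1) and Itô's formula,
$$\mathrm dR_t=R_t\big[\mathbf F(\delta^2\gamma'-d,\ \delta^2\gamma-d')+X_t\big]R_t\,\mathrm dt-R_t\,\mathrm dB_t\,R_t, \tag{6}$$
$$\tfrac1N\,\mathrm d\ln\det(H_t)_{\mathbf S,\mathbf S}=\big[\langle d,\gamma\rangle+\langle d',\gamma'\rangle-\delta^2\langle\gamma,\gamma'\rangle+O(1/N)\big]\mathrm dt+\tfrac1N\operatorname{tr}(R_t\,\mathrm dB_t). \tag{7}$$

*Concentration.* The martingale parts of $\gamma_i$, $\gamma'_i$ and (7) all have the form $\frac1N\int\operatorname{tr}(A_t\,\mathrm dB_t)$ with $\|A_t\|\le4$. The quadratic variation of each is at most $2\delta^2N^{-3}\sup_t\|A_t\|_F^2=O(N^{-2})$. By the exponential martingale inequality, each stays below $N^{-1/4}$ in absolute value except with probability $e^{-\Omega(N^{3/2})}$.

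There are at most $2^{2nN}$ sets $\mathbf S$. So with positive probability, $\tau>1$ and all these martingales stay below $N^{-1/4}$. Fix such an outcome.

Let $\eta_t$ be the largest deviation of a coordinate of $(\gamma(t),\gamma'(t))$ from its initial value. Equations (5) and (6) give
$$\eta_t\le4\delta^2\int_0^t\eta_s\,\mathrm ds+O(N^{-1/4}).$$
By Grönwall's inequality, $\eta_t=O(N^{-1/4})$. Applied to $\gamma_{i_0}(1)$, this is the second estimate of the claim. It also shows that the bracket in (7) is $\delta^{-2}\langle d,d'\rangle+O(N^{-1/4})$. Integrating (7) gives the first estimate. ∎

### Step 4: encoding Max-Cut

Put $A(\mathbf S)=P^T\hat K^{[\mathbf S]}P$, so that $0\preceq A(\mathbf S)\preceq2I$. For large $N$ there is an $N\times N$ matrix $W$ with $\|W\|\le3$ such that, for any two matrices $A,A'$ of this form,
$$\Big|\tfrac1N\operatorname{tr}(AWA'W^T)-\tfrac1{N^2}\operatorname{tr}A\,\operatorname{tr}A'\Big|\le N^{-1/4}. \tag{8}$$
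To see this, take $\sqrt N\,W$ standard Gaussian. Then $N\operatorname{tr}(AWA'W^T)$ is a Gaussian quadratic form with matrix $A\otimes A'$, whose operator norm is at most $4$ and whose Frobenius norm is at most $4N$. By the Hanson–Wright inequality [24], (8) fails with probability $e^{-\Omega(N^{3/2})}$. A union bound covers all pairs.

Let $G=(V,E)$ be a cubic graph with its edges oriented, and let $\epsilon>0$ be small. Let $Y$ be the symmetric block matrix, indexed by $V$, with diagonal blocks $3\epsilon^2\bar yI_N$ and with $Y_{uv}=Y_{vu}^T=\epsilon W$ for each oriented edge $uv$. Its other blocks are zero.

Place one gadget at each vertex. Every copy of the base instance keeps its constraints and scores. The kernel is
$$K_G=I_V\otimes\hat K+(I_V\otimes P)\,Y\,(I_V\otimes P)^T .$$
This is an instance over $\Gamma$ with $m=2nN|V|$ items; let $Z_G$ be its partition function. Since $\|Y\|\le9\epsilon+6\epsilon^2$, for small $\epsilon$ we have $\|K_G-I\otimes K\|\le3.5\,\delta$. So the condition number is below $\kappa'$.

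Let $S=(\mathbf S_u)_{u\in V}$ be feasible. Write $\Phi_u$ and $y_u$ for the values of $\Phi$ and $y$ at the type of $\mathbf S_u$, and let $A=\bigoplus_uA(\mathbf S_u)$. By (1),
$$\det(K_G)_{S,S}=\det(I+AY)\prod_u\det\hat K_{\mathbf S_u,\mathbf S_u}.$$
We have $\ln\det(I+AY)=\operatorname{tr}(AY)-\frac12\operatorname{tr}\big((AY)^2\big)+O(\epsilon^3N|V|)$. Therefore (8) and Claim B.2 give
$$\tfrac1N\ln\det(I+AY)=\epsilon^2\sum_{uv\in E}\big[\bar y^2-(y_u-\bar y)(y_v-\bar y)\big]+O(\epsilon^3+N^{-1/4})|V| .$$

A *profile* assigns a type to each vertex. There are $e^{O(|V|\ln N)}$ profiles. By Stirling's formula, the lists of $N$ sets with empirical distribution $\rho$ have total $\nu$-weight $e^{N\mathcal H(\rho)+O(\ln N)}$. So the total weight $\mathrm{Wt}$ of the sets with a given profile satisfies
$$\tfrac1N\ln\mathrm{Wt}=\sum_u\Phi_u+\beta\epsilon^2\sum_{uv\in E}\big[\bar y^2-(y_u-\bar y)(y_v-\bar y)\big]+O(\epsilon^3+N^{-1/4})|V|. \tag{9}$$

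The kernel $K_G$ is assembled from one diagonal block and one off-diagonal block, neither of which depends on $G$. Replace these blocks and the $n$ scores by close enough rational approximations, preserving symmetry. This changes each log-weight by at most $|V|$ and keeps the condition number below $\kappa'$. Hence (9) still holds.

For a profile, let $s_u$ be $(y_u-\bar y)/\Delta$ clipped to $[-1,1]$. Put
$$\operatorname{cut}(s)=\sum_{uv\in E}\frac{1-s_us_v}2 .$$
By multilinearity, $\operatorname{cut}(s)$ is at most the maximum cut size $\mathrm{OPT}$. Define the rescaled logarithm
$$\mathcal V(x)=\frac{N^{-1}\ln x-|V|\Phi^*-\beta\epsilon^2(\bar y^2-\Delta^2)|E|}{2\beta\epsilon^2\Delta^2}.$$

**Claim B.3.** Let $\alpha>0$. For all small enough $\epsilon$, and then all large enough $N$, the following hold for every $G$, with $c=\alpha\beta\epsilon^2\Delta^2/n$:
$$|\mathcal V(Z_G)-\mathrm{OPT}|\le2\alpha|V|,\qquad \Pr\big[\operatorname{cut}(s)<\mathrm{OPT}-4\alpha|V|\big]\le e^{-cm}.$$
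The probability is over a sample from the constructed instance.

*Proof.* Let $D(\rho,\rho')$ be the distance from $y(\rho,\rho')$ to $[\bar y-\Delta,\bar y+\Delta]$, and let $D_u$ be its value at vertex $u$. Clipping changes the edge term of (9) by at most $6\beta\epsilon^2\sum_uD_u$.

The function $D$ is continuous and vanishes at every maximizer of $\Phi$. By compactness,
$$\max_{\rho,\rho'}\,(\Phi-\Phi^*+6\beta\epsilon^2D)=o(\epsilon^2)\qquad\text{as }\epsilon\to0 .$$
So for small $\epsilon$ and large $N$, (9) shows that every profile has
$$\mathcal V(\mathrm{Wt})\le\operatorname{cut}(s)+\alpha|V| .$$

Conversely, take a maximum cut. Give its two sides types that approximate maximizers of $\Phi$ with $y=\bar y+\Delta$ and $y=\bar y-\Delta$. For large $N$, this profile has $\mathcal V(\mathrm{Wt})\ge\mathrm{OPT}-\alpha|V|$.

For large $N$, multiplying a weight by the number of profiles raises $\mathcal V$ by at most $\alpha|V|$. This proves the first statement. It also shows that the profiles with $\operatorname{cut}(s)<\mathrm{OPT}-4\alpha|V|$ have combined weight of $\mathcal V$-value at most $\mathrm{OPT}-2\alpha|V|$, whereas $\mathcal V(Z_G)\ge\mathrm{OPT}-\alpha|V|$. A difference of $\alpha|V|$ in $\mathcal V$ is a factor $e^{cm}$ in weight, which proves the second statement. ∎

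### Step 5: conclusions

*Hardness.* There is $\alpha_0>0$ such that estimating $\mathrm{OPT}$ within $\alpha_0|V|$ is NP-hard on cubic graphs [2]. Take $\alpha=\alpha_0/5$, and fix $\epsilon$ and $N$ as in Claim B.3. The gadget is now a fixed finite object, so the instance is computable from $G$ in polynomial time. The real constants in $\mathcal V$, and the finitely many possible values of $s_u$, can be stored to any fixed precision.

An $e^{cm}$-approximation of $Z_G$ determines $\mathrm{OPT}$ within $3\alpha|V|$, so finding one is NP-hard. A sampler with error $1/2$ produces $\operatorname{cut}(s)\in[\mathrm{OPT}-4\alpha|V|,\mathrm{OPT}]$ with probability at least $1/2-e^{-cm}$. Taking the best of several runs gives NP ⊆ BPP, and hence NP = RP.

*Unbounded covariance.* Let $G$ be the graph of the cube. Orient its top and bottom faces in the same rotational sense, and orient the vertical edges upwards. A quarter turn is then a symmetry of the instance, and it takes a vertex $u$ to a neighbour $v$. So $s_u$ and $s_v$ have the same distribution.

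Apply Claim B.3 with $\alpha=1/320$, keep $\epsilon$ fixed, and let $N\to\infty$. Since $\mathrm{OPT}=|E|=12$, with probability $1-o(1)$ we have $s_us_v\le-0.8$. Therefore each of the events $s_u\ge0.8$ and $s_u\le-0.8$ has probability $1/2-o(1)$.

For fixed $q$, a stationary step of $P_q$ changes at most $3qm$ items with probability $1-o(1)$. This moves the type at $u$ by $O(q)$. The value $s_u$ is a uniformly continuous function of the type, and that function does not depend on $N$. So we can fix $q$ so small that such a step changes $s_u$ by less than $1$.

The indicator of $s_u>0$ then has variance $1/4-o(1)$ and Dirichlet form $o(1)$. Thus the spectral gap of $P_q$ tends to zero. By Lemma 3.2, $C(\kappa')=\infty$. This completes the proof of Lemma 3.4. ∎

## C. Locating the threshold

We use the following form of the determinant here and in Section D. Rescale $K$ so that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and let $Q=(K-I)(K+I)^{-1}$. Then $\|Q\|\le\theta=\theta(\kappa)$.

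Let $\Sigma=\operatorname{diag}(\sigma)$ and $X=(I+\Sigma)/2$. We have $\det K_{S,S}=\det(I-X+XK)$ and $(I-X+XK)(I-Q)=I+\Sigma Q$. Hence
$$\det K_{S,S}=\frac{\det(I+\Sigma Q)}{\det(I-Q)} . \tag{10}$$

*Proof of Theorem 3.5.* If $C_0=\infty$, then $\kappa^*=1$ by definition. If $C_0=0$, every instance has only one feasible set, and $\kappa^*=\infty$. So assume $0<C_0<\infty$.

*Upper bound.* Take $\delta=2.1/\sqrt{\beta C_0}\le1/10$. Then $\beta C_0>4(1+\delta^{-2})$, so Lemma 3.4 with $\kappa=1$ gives
$$\ln\kappa^*\le\ln\frac{1+4\delta}{1-4\delta}\le8.5\,\delta\le\frac{18}{\sqrt{\beta C_0}} .$$

*Lower bound.* Let $\kappa>1$ and $J=\frac14\ln\kappa$, so that $\theta=\tanh J$. On $\{\pm1\}^m$, put
$$\omega(\tau)=2^{-m}\det(I+\operatorname{diag}(\tau)Q/\theta).$$
This is the DPP with marginal kernel $(I+Q/\theta)/2$.

Every tilt of $\omega$ is a DPP with a symmetric marginal kernel $0\preceq M\preceq I$. Its covariance matrix is $4(\operatorname{diag}M-M\circ M)$, where $\circ$ is the entrywise product. Since $M^2\preceq M$, the absolute sum of row $j$ is at most $8M_{jj}(1-M_{jj})\le2$. So these covariance matrices have norm at most $2$.

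Expanding in principal minors gives
$$\det(I+\Sigma Q)=\sum_\tau\omega(\tau)\prod_j(1+\theta\sigma_j\tau_j)\ \propto\ \sum_\tau\omega(\tau)e^{J\langle\sigma,\tau\rangle}.$$
Choose $a,a'>0$ with $aa'=J$ and $\beta a^2C_0=2a'^2$. On sign vectors, $e^{J\langle\sigma,\tau\rangle}$ is proportional to $\int e^{-|y|^2/2+\langle y,a\sigma+a'\tau\rangle}\,\mathrm dy$. Apply this to each of the $\beta$ determinants. Then $\pi$ is a mixture of the tilts of $\nu$ by $a\sum_ly_l$, where $(y_1,\dots,y_\beta)$ has density proportional to
$$e^{-\sum_l|y_l|^2/2}\ \Big(\sum_\sigma\nu(\sigma)e^{a\langle\sum_ly_l,\sigma\rangle}\Big)\prod_{l=1}^\beta\Big(\sum_\tau\omega(\tau)e^{a'\langle y_l,\tau\rangle}\Big).$$
The negative logarithm of this density has Hessian at least $\zeta I$, where
$$\zeta=1-\beta a^2C_0-2a'^2=1-J\sqrt{8\beta C_0}.$$
We have $\zeta>0$ when $\ln\kappa<\sqrt{2/(\beta C_0)}$.

For a unit vector $v$, the conditional variance of $\langle v,\sigma\rangle$ given $y$ is at most $C_0$. Its conditional mean has squared gradient at most $\beta a^2C_0^2$. The Poincaré inequality for $\zeta$-strongly log-concave densities gives
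$$\operatorname{Var}_\pi\langle v,\sigma\rangle\le C_0+\beta a^2C_0^2/\zeta .$$
So $C(\kappa)<\infty$. ∎

## D. Proof of Theorem 4.1

### (a) Matroids

We use the following case of [7, Theorem 1.14]. Let $\mu_1,\mu_2$ be positive on a downward closed family and zero outside it. Suppose that $c>0$ and that, for each member $T$ of the family, these two matrices are positive semidefinite:

- the matrix indexed by $u,v\notin T$ with entries
$$\frac{\mu_1(T+u)\mu_1(T+v)}{\mu_1(T)^2}-\mathbf 1_{u\ne v}\frac{\mu_1(T+u+v)}{\mu_1(T)};$$
- the matrix indexed by $u,v\in T$ with entries
$$\frac{\mu_2(T-u)\mu_2(T-v)}{\mu_2(T)^2}-\mathbf 1_{u\ne v}\frac{\mu_2(T-u-v)}{\mu_2(T)}-c\,\mathbf 1_{u=v}\frac{\mu_2(T-u)}{\mu_2(T)} .$$

Then, for $T$ drawn proportionally to $\mu_1\mu_2$ and every $f$,
$$c\operatorname{Var}f\le\mathbb E\sum_{u\notin T}\frac{\mu_1(T+u)}{\mu_1(T)}\big(f(T+u)-f(T)\big)^2 . \tag{11}$$

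A direct sum of matroids is a matroid, so $\nu$ is supported on the bases of one matroid. Rescale so that $2I\preceq K\preceq2\kappa I$. Then $\det K_{S,S}=\sum_{T\subseteq S}\det(K-I)_{T,T}$.

Draw a pair $T\subseteq S$ with weight $\nu(S)\det(K-I)_{T,T}$. The set $S$ has law $\pi$. The set $T$ has law proportional to $\mu_1\mu_2$, where for independent $T$,
$$\mu_1(T)=\sum_{S\supseteq T}\nu(S),\qquad \mu_2(T)=\det(K-I)_{T,T}.$$

Given $T$, let $x_u$ be the probability that $u\in S$, and let $C_T$ be the covariance matrix of the indicator vector of $S\setminus T$. The first matrix above is $\operatorname{diag}(x)-C_T$. It is positive semidefinite because the basis generating polynomial of the matroid contracted by $T$ is log-concave [4].

With $R=((K-I)_{T,T})^{-1}$, the second matrix is $R\circ(R-cI)$. For $c=1/(2\kappa)$ it is positive semidefinite by the Schur product theorem.

Let $v$ be a unit vector and $f(T)=\mathbb E[\sum_{j\in S}v_j\mid T]$. If $u\notin T$ and $x_u>0$, then $f(T+u)-f(T)=(C_Tv)_u/x_u$. Since $C_T\preceq\operatorname{diag}(x)\preceq I$, the sum in (11) is at most $v^TC_Tv\le1$. So $\operatorname{Var}f\le2\kappa$. Adding the conditional variance gives $C(\kappa)\le4(1+2\kappa)$. ∎

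### (b) Perfect matchings

A cycle with $m$ edges, $m$ even, has two perfect matchings, and they have opposite sign vectors. With $K=I$ and unit scores, $\|\operatorname{Cov}(\sigma)\|=m$. So $C(1)=\infty$. ∎

### (c) Small parts

*First bound.* We pass from a zero-free region to a covariance bound, as in [1, 9]. We use the Schur product theorem for polynomials [13]: if two multi-affine polynomials have no zeros in the open polydiscs of radii $r_1$ and $r_2$, then their coefficientwise product has no zeros in the open polydisc of radius $r_1r_2$.

Suppose $0<\theta<r<\tan(\pi/2b)$, and put $\eta=\pi/(2b)-\arctan r>0$. Let $h\in\mathbb C^m$ have $|\operatorname{Im}h_j|<\eta$ for all $j$. The polynomial $\det(I+\operatorname{diag}(u)Q)$ has no zeros within radius $1/\theta$. We claim that
$$\sum_\sigma\nu(\sigma)e^{\langle h,\sigma\rangle}\prod_j(1+u_j\sigma_j)$$
has no zeros within radius $r$.

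Indeed, this polynomial factors over the parts. Up to a nonzero multiplier, each factor is a nonnegative combination of squarefree monomials in at most $b$ numbers $z_j=e^{2h_j}(1+u_j)/(1-u_j)$. Each has $|\arg z_j|<\pi/b$. So these monomials lie in a common open half-plane, and the factor is nonzero.

Evaluating the coefficientwise product at $u=(1,\dots,1)$ shows that
$$Z(h):=\sum_\sigma\nu(\sigma)e^{\langle h,\sigma\rangle}\det(I+\Sigma Q)\ne0 .$$

Fix $j$ such that $\sigma_j$ is not constant under $\pi$; the other rows of the covariance matrix vanish. Write $Z(h)=e^{h_j}Z_++e^{-h_j}Z_-$. Letting $h_j\to\pm\infty$ and applying Hurwitz's theorem shows that $Z_+$ and $Z_-$ have no zeros in the region. Their ratio is never a negative real, since otherwise $Z(h)$ would vanish at a real $h_j$. So $\psi=\ln(Z_+/Z_-)$ is holomorphic with $|\operatorname{Im}\psi|<\pi$.

Restrict $\psi$ to the complex line through $0$ in the direction of a sign vector. The Schwarz lemma for strips gives $\sum_{l\ne j}|\partial_l\psi(0)|\le\pi/\eta$. Since $|\operatorname{Cov}(\sigma_j,\sigma_l)|\le\frac12|\partial_l\psi(0)|$, we get $C(\kappa)\le1+\pi/(2\eta)$.

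*Second bound.* Assume $\theta\le1/10$; the constants in $O(\cdot)$ are now absolute. Fix an item $j$. Let $\Sigma'$ and $Q'$ omit row and column $j$, and let $z$ be column $j$ of $Q$ without its diagonal entry. A Schur complement gives
$$\det(I+\Sigma Q)=\det(I+\Sigma'Q')\,(1+\sigma_jt),\qquad t=Q_{jj}-z^TRz,\qquad R=(\Sigma'+Q')^{-1}.$$
Here $t=O(\theta)$ and $\|R-\Sigma'\|=O(\theta)$. Put $x=Rz$, so that $|x|^2\le(1+O(\theta))\theta^2$.

By the Woodbury identity, toggling a set $T\not\ni j$ changes $t$ by
$$x_T^{\,T}\big(R_{T,T}-\tfrac12\Sigma_{T,T}\big)^{-1}x_T=2\sum_{l\in T}\sigma_lx_l^2+O(\theta)|x_T|^2 .$$
Let $\mathcal P_i$ be a part not containing $j$. As the selection in $\mathcal P_i$ varies, $\ln\frac{1+t}{1-t}$ therefore ranges over an interval of length at most $(4+O(\theta))|x_{\mathcal P_i}|^2$.

If the log-ratio of two distributions ranges over an interval of length $\ell$, their total variation distance is at most $\ell/4$. So toggling $j$ changes the conditional laws of the other parts by at most $(1+O(\theta))\theta^2$ in total. Changing the selection in one part takes at most $b$ toggles. The intermediate selections need not be feasible, since the conditional laws of the other parts do not involve this part's constraint. The total change is thus at most $\alpha=(1+O(\theta))b\theta^2$.

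Suppose $\alpha<1$. By path coupling, the chain that resamples a uniformly random part has spectral gap at least $(1-\alpha)/p$ [18, Theorems 13.1 and 14.6]. For a unit vector $v$, this gives
$$\operatorname{Var}\langle v,\sigma\rangle\le\frac1{1-\alpha}\sum_ib\,|v_{\mathcal P_i}|^2=\frac b{1-\alpha}.$$
Hence $\theta^*\ge(1-O(b^{-1/2}))/\sqrt b$. ∎

### (d) All-or-nothing parts

Let $\theta=1/\sqrt{b-1}$. Take a $b$-regular bipartite graph $(V,E)$ of girth greater than $2R$. The items are its half-edges, all with score $1$. The $b$ half-edges at a vertex $u$ form an all-or-nothing part, with common sign $s_u$.

Let $Q$ be block diagonal, with the block $\begin{pmatrix}0&\theta\\\theta&0\end{pmatrix}$ on the two halves of each edge, and let $K=(I+Q)(I-Q)^{-1}$. Its condition number $\kappa$ satisfies $\theta(\kappa)=\theta$. By (10),
$$\pi(s)\propto\prod_{uv\in E}(1-\theta^2s_us_v).$$

Negate the signs on one side of the bipartition. This gives a ferromagnetic Ising model with no field. By Griffiths' inequality, its correlations are nonnegative and do not increase when edges are deleted. Keeping only a shortest path shows that $\mathbb E[s_us_v]\ge\theta^{2\operatorname{dist}(u,v)}$.

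For each $r\le R$, there are at least $(b-1)^r$ vertices at distance $r$ from $u$. Hence $\operatorname{Var}(\sum_us_u)\ge R|V|$, and so $\|\operatorname{Cov}(\sigma)\|\ge R$. Since $R$ is arbitrary, $C(\kappa)=\infty$. ∎
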